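# Sharp Aggregation Thresholds for the Stable Pseudo Maximum Likelihood Estimator of GARCH Models with Finite Variance Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A GARCH model is fitted with a stable likelihood, while each of its $n$ innovations is a normalized sum of $k$ independent shocks with finite variance. We determine how large $k$ must be for the fit to return the index $\hat\alpha=2$. For shocks with an exponential moment there is a sharp threshold. It is about $1.007\,\kappa_3^2\log^3 n$ for shocks with skewness $\kappa_3\ne0$, and about $0.195\,\kappa_4\log^2 n$ for symmetric shocks with excess kurtosis $\kappa_4>0$. Below it the fitted law has infinite variance, even if the shocks are bounded, and we obtain an equivalent of $\log(2-\hat\alpha)$. Asymptotic normality of the GARCH coefficients has a second sharp threshold, eight (respectively four) times smaller. For shocks with regularly varying tails the transition occurs at a power of $n$, and we find the limit of $\mathbb P[\hat\alpha=2]$.

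## 1 Introduction

The GARCH models of Engle (1982) and Bollerslev (1986) are usually fitted with the Gaussian Quasi Maximum Likelihood Estimator (QMLE), whose asymptotic theory is in Berkes et al. (2003) and Francq and Zakoïan (2004). Heavy tailed residuals have led several authors to use a stable likelihood instead. See Liu and Brorsen (1995) for an early application, and Tao, Gong and Li (2024) for a recent theory of the well specified model with $\alpha<2$.

Lepage (2012) justifies the stable likelihood by aggregation. He regards each innovation as a normalized sum of $k_n$ shocks, with $k_n$ growing with the sample size, and studies the stable pseudo Maximum Likelihood Estimator (MLE) when the limit law has index $\alpha<2$. The same argument applies to shocks with finite variance, whose limit is the stable law of index 2. In his application twelve of the thirteen fitted indices lie between 1.77 and 1.91, and the one for the NIKKEI is 2.000. This suggests a question. *If the shocks have finite variance, how many must be added up before the stable pseudo MLE says so?*

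The closest results concern independent observations. DuMouchel (1973) and Matsui (2021) treat the MLE at regular parameter values. DuMouchel (1983) showed that $\alpha=2$ is not regular: for a Gaussian sample the estimated index equals 2 with probability tending to one. He also showed that the estimate is not a robust measure of tail thickness when the sample is not stable. Nagaev and Shkol'nik (1988) and Matsui (2005) describe the stable density and the divergence of the Fisher information as $\alpha\to2$. Estimating $\alpha$ from longer and longer sums is a diagnostic that goes back to Fama and Roll (1971), and Grabchak and Samorodnitsky (2010) explain why sums of tempered variables look stable over a range of aggregation levels. We know of no result giving the level at which the estimator reaches 2, even for independent observations.

We find this level, with its constant. For light tailed shocks it is a power of $\log n$, and it depends on their law only through the first nonzero cumulant of order at least three. The proof writes the score for $\alpha$ as an integral of the empirical moment generating function. That function follows its expectation up to the argument $\sqrt{2\log n}$ and collapses beyond it, as in the random energy model (Derrida, 1981; Ben Arous et al., 2005). The threshold is where the excess due to the cumulant balances the deficit due to the collapse.

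Section 2 gives the properties of stable densities that we need. Section 3 treats light tailed shocks and Section 4 regularly varying ones. Section 5 evaluates the constants. All proofs are in Section 6.

## 2 Properties of stable distributions near the Gaussian law

We use the (M) parametrization of Zolotarev (1986), with the scale fixed at $\gamma=2^{-1/2}$. For $\psi=(\alpha,\beta)$, let $f(\cdot,\psi)$ be the density with characteristic function
$$\varphi_\psi(t)=\exp\Big\{-|\gamma t|^\alpha+i\beta\tan\frac{\pi\alpha}2\,\gamma t\,\big(|\gamma t|^{\alpha-1}-1\big)\Big\},$$
extended by continuity to $\alpha=1$. For $\alpha=2$ it is the standard normal density $\phi$. We write $\langle x\rangle=1+|x|$ and
$$\Delta=2-\alpha,\qquad u=\Delta\frac{1+\beta}2,\qquad v=\Delta\frac{1-\beta}2 .$$
The score at the Gaussian law has the form
$$s(x)=\int_0^\infty\Big(e^{xy-y^2/2}-1-xy-\frac{y^2}2(x^2-1)\mathbf 1_{y\le1}\Big)\frac{dy}{y^3}+c_1x+c_2(x^2-1),\tag{2.1}$$
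where the values of the real constants $c_1,c_2$ play no role. For $Y\ge1$ we put
$$s_Y(x)=s(x)-\int_Y^\infty e^{xy-y^2/2}\frac{dy}{y^3}.$$

**Proposition 2.1.** *There are $c_1,c_2,K$ and $\Delta_0>0$ such that the following hold for $\Delta\le\Delta_0$, $|\beta|\le1$ and $x\in\mathbb R$.*

*(i) $f(x,\psi)/\phi(x)=1+us(x)+vs(-x)+e_\psi(x)$, with $|e_\psi(x)|\le K\Delta^2e^{x^2/2}$ and $|e_\psi'(x)|\le K\Delta^2\langle x\rangle e^{x^2/2}$.*

*(ii) As $x\to+\infty$, $s(x)\sim 1/(x^3\phi(x))$ and $s'(x)\sim1/(x^2\phi(x))$. Moreover*
$$|s|+|s'|\le Ke^{x^2/2},\quad |s_1|\le K\langle x\rangle^3e^{|x|},\quad s\ge s_Y\ge-K\langle x\rangle^3,\quad xs'(x)\ge-K\langle x\rangle^3 .$$

*(iii) $f(x,\psi)\ge\phi(x)/2$ whenever $x^2\le25\log(1/\Delta)$.*

*(iv) $|\log(f(x,\psi)/\phi(x))|\le K\langle x\rangle^3$.*

Parts (i) and (ii) are a form of the "Gaussian plus Pareto" approximation of Nagaev and Shkol'nik (1988) and Matsui (2005). We give a proof because we need the representation (2.1) and uniformity up to $\beta=\pm1$.

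## 3 GARCH model with light tailed shocks

Let $(\nu_{it})$ be iid shocks distributed as $\nu$, with mean 0 and variance 1, and let $k_n\to\infty$. We observe $X_{n1},\dots,X_{nn}$ from the nonanticipative strictly stationary solution of
$$X_{nt}=\sigma_{nt}\eta_{nt},\qquad \sigma_{nt}^2=\omega_0+\sum_{i=1}^qa_{0i}X_{n,t-i}^2+\sum_{j=1}^pb_{0j}\sigma_{n,t-j}^2,\qquad \eta_{nt}=\frac1{\sqrt{k_n}}\sum_{i=1}^{k_n}\nu_{it}.\tag{3.1}$$
We drop the subscript $n$ from these processes.

For $\theta=(\omega,a_1,\dots,a_q,b_1,\dots,b_p)'$, let $\mathcal A_\theta(z)=\sum a_iz^i$ and $\mathcal B_\theta(z)=1-\sum b_jz^j$. Write $\mathcal A_\theta(z)/\mathcal B_\theta(z)=\sum_{i\ge1}\pi_i(\theta)z^i$ and
$$\tilde\sigma_t^2(\theta)=\frac{\omega}{\mathcal B_\theta(1)}+\sum_{i=1}^{t-1}\pi_i(\theta)X_{t-i}^2 .$$
The same expression with an infinite sum is denoted by $\sigma_t^2(\theta)$.

The location $\mu$ of the stable law is also estimated. With $\vartheta=(\theta',\mu)'$, the residuals and the criterion are
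$$x_t(\vartheta)=\frac{X_t}{\tilde\sigma_t(\theta)}-\mu,\qquad L_n(\vartheta,\psi)=\frac1n\sum_{t=1}^n\big\{\log f(x_t(\vartheta),\psi)-\log\tilde\sigma_t(\theta)\big\}.$$
The pseudo MLE $(\hat\vartheta,\hat\psi)=(\hat\theta,\hat\mu,\hat\alpha,\hat\beta)$ is any measurable global maximizer of $L_n$ on
$$\Theta\times C\times[\underline\alpha,2]\times[-\bar\beta,\bar\beta],\qquad 0<\underline\alpha<2,\quad 0\le\bar\beta\le1 .$$
Thus $\bar\beta=1$ leaves the skewness free and $\bar\beta=0$ gives a symmetric fit. We assume the following.

**A1** $\Theta\subset(0,\infty)\times[0,\infty)^{p+q}$ and $C\subset\mathbb R$ are compact, $\sum b_j<1$ on $\Theta$, and $\vartheta_0=(\theta_0',0)'$ is interior to $\Theta\times C$.

**A2** The GARCH model with parameter $\theta_0$ and $\mathcal N(0,1)$ innovations has a negative top Lyapunov exponent.

**A3** $\mathcal A_{\theta_0}$ and $\mathcal B_{\theta_0}$ have no common root.

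**A4** $\nu$ is not Gaussian, and $Ee^{c|\nu|}<\infty$ for some $c>0$.

Under A1–A3, Model (3.1) has a stationary solution for large $n$, and $(\hat\vartheta,\hat\alpha)\to(\vartheta_0,2)$ in probability (Lemma 6.1).

Under A4, let $r\ge3$ be the smallest order for which the cumulant $\kappa_r$ of $\nu$ is nonzero. Define
$$h(\lambda)=\int_0^1\frac{e^{\lambda w^r}-1}{w^3}\,dw-\frac12=\sum_{i\ge0}\frac{\lambda^i}{i!\,(ri-2)},$$
$$H(\lambda,\beta)=\frac{1+\beta}2h(\lambda)+\frac{1-\beta}2h\big((-1)^r\lambda\big).$$
The series shows that $H(\cdot,\bar\beta)$ increases from $-1/2$ to $+\infty$ on $[0,\infty)$. Let $\lambda^*$ be its positive zero, and set
$$\ell_n=\frac12\Big(\frac{r!\,\lambda^*}{|\kappa_r|}\Big)^{2/r}k_n^{1-2/r}.\tag{3.2}$$

**Theorem 3.1.** *Assume A1–A4, and suppose that $r$ is odd or $\kappa_r>0$.*

*(i) If $\liminf\ell_n/\log n>1$, then $\mathbb P[\hat\alpha=2]\to1$.*

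*(ii) If $\limsup\ell_n/\log n<1$, then $\mathbb P[\hat\alpha=2]\to0$ and*
$$\frac{\log(2-\hat\alpha)}{\ell_n}\to-1\quad\text{in probability}.$$
*If moreover $r$ is odd, then $\hat\beta\to\bar\beta\operatorname{sign}\kappa_r$ in probability.*

*In the remaining case, where $r$ is even and $\kappa_r<0$, we have $\mathbb P[\hat\alpha=2]\to1$ as soon as $k_n/\log n\to\infty$.*

Let $d_t^*$ be the gradient of $\log\sigma_t(\theta)$ at $\theta_0$ in the Gaussian model of A2, and let $J=\operatorname{diag}(2E[d_t^*d_t^{*\prime}],1)$. This matrix is invertible (Francq and Zakoïan, 2004, Theorem 2.2).

**Theorem 3.2.** *Assume A1–A4, and suppose that $r$ is odd or $\kappa_r>0$.*

*(i) If $\liminf\ell_n/\log n>1/2$, then $\sqrt n(\hat\vartheta-\vartheta_0)\xrightarrow{\mathcal L}\mathcal N(0,J^{-1})$.*

*(ii) If $\limsup\ell_n/\log n<1/2$, then $\ell_n^{-1}\log\|\hat\theta-\theta_0\|\to-1$ in probability. In particular $\sqrt n\|\hat\theta-\theta_0\|\to\infty$ in probability.*

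**Remark 3.1.** No density is assumed. For standardized Bernoulli shocks with parameter different from $1/2$ and $k_n=o(\log^3n)$, the innovations are bounded. Yet the unrestricted fit selects a law with infinite variance, and its skewness parameter tends to $\pm1$.

**Remark 3.2.** Conversely, $\hat\alpha=2$ is weak evidence of normality. Since $E\eta_t^3=\kappa_3/\sqrt{k_n}$, the empirical third moment of the innovations detects $\kappa_3\ne0$ as long as $k_n=o(n)$. The stable fit stops detecting it at $k_n\asymp\log^3n$.

**Remark 3.3.** Theorem 4.1 of Lepage (2012), which we do not use, asserts asymptotic normality for a limit index $\alpha<2$ with no condition on the growth of $k_n$. By Theorem 3.2, its Gaussian counterpart needs such a condition, although a polylogarithmic one is enough. We do not treat the critical cases $\ell_n\sim\log n$ and $\ell_n\sim\frac12\log n$ of the respective theorems.

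**Remark 3.4.** The proofs also cover $p=q=0$, which is the four-parameter stable fit to an iid sample.

## 4 When the shocks have regularly varying tails

We now replace A4 by the following assumption.

**B1** The function $\bar F(x)=\mathbb P[|\nu|>x]$ is regularly varying with index $-\zeta$, where $\zeta>2$.

In this case a single large shock decides the outcome.

**Theorem 4.1.** *Assume A1–A3 and B1. If*
$$nk_n\bar F\big(\sqrt{2k_n\log n}\big)\to\Pi\in[0,\infty],$$
*then $\mathbb P[\hat\alpha=2]\to e^{-\Pi}$. If $\Pi=0$, then also $\sqrt n(\hat\vartheta-\vartheta_0)\xrightarrow{\mathcal L}\mathcal N(0,J^{-1})$.*

**Remark 4.1.** For standardized Student shocks with $\zeta>2$ degrees of freedom, the transition takes place at $k_n\asymp(n^2/\log^\zeta n)^{1/(\zeta-2)}$.

## 5 Numerical values of the thresholds

The equation $\ell_n=\log n$ is equivalent to
$$k_n=\Big(\frac{|\kappa_r|}{r!\,\lambda^*}\Big)^{2/(r-2)}(2\log n)^{r/(r-2)}.$$
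The threshold of Theorem 3.2 is smaller by the factor $2^{r/(r-2)}$. Summing the series for $h$ gives Table 1.

| Shocks | Fit | $\lambda^*$ | Threshold for $\hat\alpha=2$ | Threshold for normality |
|---|---|---|---|---|
| $\kappa_3\ne0$ | $\bar\beta=1$ | 0.470 | $1.007\,\kappa_3^2\log^3n$ | $0.126\,\kappa_3^2\log^3n$ |
| $\kappa_3\ne0$ | $\bar\beta=0$ | 1.884 | $0.0626\,\kappa_3^2\log^3n$ | $0.00783\,\kappa_3^2\log^3n$ |
| $\kappa_3=0<\kappa_4$ | any $\bar\beta$ | 0.854 | $0.195\,\kappa_4\log^2n$ | $0.0488\,\kappa_4\log^2n$ |

*Table 1: Asymptotic thresholds for the number of shocks.*

These are limits on a logarithmic scale, and we make no claim about their accuracy in small samples.

## 6 Proofs

The constants $K,c>0$ and $\rho\in(0,1)$ may change at each occurrence. They never depend on $n$, on the indices $t$ and $j$, or on $(\vartheta,\psi)$. We abbreviate "with probability tending to one" to whp. A quantity is $n^{o_P(1)}$ if it is whp at most $n^\varepsilon$, for every $\varepsilon>0$. We write $k=k_n$, $\ell=\ell_n$ and $y_*=\sqrt{2\log n}$.

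### 6.1 Proof of Proposition 2.1

(i) For $\Delta=u+v\le1/2$,
$$\log\varphi_\psi(t)=-|\gamma t|^{2-\Delta}-i(u-v)\frac{\tan(\pi\Delta/2)}{\Delta}\,\gamma t\,\big(|\gamma t|^{1-\Delta}-1\big).$$
Each partial derivative of $\varphi_\psi$ in $(u,v)$ is bounded by $K\langle t\rangle^Ke^{-|\gamma t|^{3/2}}$. By Fourier inversion, each partial derivative of $f$ in $(x,u,v)$ is bounded. For $v=0$ and $z=-it$,
$$\log\varphi_\psi(t)=\frac{(\gamma z)^{2-u}}{\cos(\pi u/2)}-\gamma z\tan\frac{\pi u}2.\tag{6.1}$$
The derivative of (6.1) at $u=0$ is $-\frac12z^2\log(\gamma z)-\frac12\pi\gamma z$. For $\operatorname{Re}z\ge0$ and some real $c_0$,
$$\int_0^\infty\Big(e^{-zy}-1+zy-\frac{z^2y^2}2\mathbf 1_{y\le1}\Big)\frac{dy}{y^3}=-\frac{z^2}2\log z+c_0z^2 .$$
Indeed, both sides have third derivative $-1/z$, and both vanish at 0 with their first derivative.

The Fourier transforms of $e^{xy-y^2/2}\phi$, $x\phi$ and $(x^2-1)\phi$ are $e^{-t^2/2}$ times $e^{-zy}$, $-z$ and $z^2$ respectively. Hence $\partial f/\partial u=\phi s$ at $u=v=0$, for suitable $c_1,c_2$. By symmetry, $\partial f/\partial v=\phi(x)s(-x)$ there. Taylor's formula for $f$ and $\partial f/\partial x$ gives (i).

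(ii) For $y\le1$, the integrand of (2.1) equals $\frac16\{(x-w)^3-3(x-w)\}e^{xw-w^2/2}$ for some $w\in(0,1)$. It is positive for $x\ge3$ and bounded in modulus by $K\langle x\rangle^3e^{\max(x,0)}$. Its derivative in $x$ is likewise bounded by $K\langle x\rangle^2e^{\max(x,0)}$. The rest of $s$ is a quadratic polynomial plus $e^{x^2/2}\int_1^\infty e^{-(y-x)^2/2}y^{-3}dy$. Differentiating this last term replaces $y^{-3}$ by $y^{-2}$. All the claims follow.

(iii) By symmetry take $x\le0$. For bounded $x$ the claim follows from (i). Write $f_{u,v}$ for $f(\cdot,\psi)$. For $-x$ large and in the stated range, (ii) gives
$$f_{u,v}(x)-f_{u,0}(x)=v\{\phi(x)s(-x)+O(\Delta)\}\ge0 .$$
By (6.1), the $j$th derivative of $\varphi_\psi$ in $u$ at 0 is $e^{z^2/2}P_j(z)$. Here $P_j$ is analytic on $\operatorname{Re}z>0$, continuous up to the boundary, and of polynomial growth. Thus
$$f_{u,0}(x)=\phi(x)+\sum_{j=1}^{12}\frac{u^j}{j!}\,\frac1{2\pi i}\int_{i\mathbb R}e^{zx+z^2/2}P_j(z)\,dz+O(u^{13}).$$
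Moving the contour to $\operatorname{Re}z=-x$ shows that each integral is $O(\langle x\rangle^K\phi(x))$. Since $\phi(x)\ge c\Delta^{25/2}$, the ratio $f_{u,0}/\phi$ tends to 1 uniformly on this range as $\Delta\to0$.

(iv) The upper bound holds because $f$ is bounded. For the lower bound it suffices to take $x\ge1$. Stable laws are unimodal (Yamazato, 1978) and $f\to\phi$ uniformly, so $f$ is nonincreasing on $[1,\infty)$ for small $\Delta$.

Let $S$ have density $f$. For small $\Delta$ we have $|ES|\le1$ and $\mathbb P[2\le S-ES\le3]\ge c$. Since $S-ES$ is strictly stable, for every integer $m\ge1$,
$$\mathbb P\big[2m^{1-1/\alpha}\le S-ES\le3m^{1-1/\alpha}\big]\ge c^m .$$
Take $m=\lceil x^3\rceil$ and note that $1-1/\alpha\ge1/3$. The event then places $S$ in an interval of length at most $m$ to the right of $x$. Hence $f(x,\psi)\ge c^m/m$. ∎

### 6.2 Proof of the consistency

Let $G_n(\vartheta)$ be the criterion at $\alpha=2$, and let $\vartheta^G$ be its maximizer, the Gaussian QMLE.

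**Lemma 6.1.** *Assume A1–A3.*

*(a) For large $n$, Model (3.1) has a nonanticipative strictly stationary solution. There are a closed ball $V\subset\Theta\times C$, with center $\vartheta_0$ and radius $\delta_0$, and a stationary sequence $D_t\ge1$ with the following properties.*

- *$D_t$ is a nondecreasing function of $(|\eta_{t'}|)_{t'<t}$, and $Ee^{10\delta_0D_t}\le K$.*
- *On $V$, the derivatives of order $d=1,2,3$ of $\log\sigma_t(\theta)$ and $\log\tilde\sigma_t(\theta)$ have norm at most $D_t^d$.*
- *Whp, for all $\vartheta\in V$ and $\log^2n<t\le n$,*
$$x_t(\vartheta)=\eta_te^{w_t}-\mu,\qquad |w_t|\le\|\vartheta-\vartheta_0\|D_t+1/n .\tag{6.2}$$
*For $t\le\log^2n$ the same holds with a single $O_P(1)$ variable in place of $1/n$.*

*(b) In probability, $\hat\vartheta\to\vartheta_0$, $\vartheta^G\to\vartheta_0$ and $\hat\alpha\to2$.*

*Proof.* (a) The law of $\eta_t$ tends to $\mathcal N(0,1)$ and has the same variance. On an enlarged space we can therefore take iid pairs $(\eta_t,Z_t)$ with $Z_t\sim\mathcal N(0,1)$ and $E(\eta_t-Z_t)^2\to0$. A star marks quantities in the GARCH model driven by $(Z_t)$.

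In the representation of Bougerol and Picard (1992), $X_t^2$ and $\sigma_t^2$ are coordinates of
$$\underline b_t+\sum_{i\ge1}A_t\cdots A_{t-i+1}\underline b_{t-i},$$
where $A_t$ and $\underline b_t$ are affine in $\eta_t^2$ with nonnegative coefficients. By A2 and Lemma 2.3 of Francq and Zakoïan (2010), $E\|A_{i_0}^*\cdots A_1^*\|^\varsigma<1$ for some $i_0$ and some $\varsigma\in(0,1)$. Every finite product differs from its starred version by $o(1)$ in $L^1$. So the series converges geometrically in $L^\varsigma$, uniformly for large $n$. This gives the solution, and
$$E|X_t|^{2\varsigma}\le K,\qquad E|X_t^2-X_t^{*2}|^\varsigma\to0 .\tag{6.3}$$

Fix $\rho$ such that $\pi_i\le K\rho^{3i}$ on $\Theta$, and put $U_t=e+\sum_{i\ge1}\rho^iX_{t-i}^2$. Then $EU_t^\varsigma\le K$. Each $\pi_i$ is a polynomial of degree at most $i$ with nonnegative coefficients. Near $\theta_0$, its derivatives of order $d$ are therefore bounded by $Ki^d\pi_i$.

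The weights $\pi_iX_{t-i}^2/\sigma_t^2(\theta)$ have sum at most 1, and the $i$th is at most $K\rho^{2i}U_t$. Splitting the sum at $i=\log U_t/\log(1/\rho)$ gives $\|\partial^d\sigma_t^2\|/\sigma_t^2\le K(\log U_t)^d$. The same argument applies to $\tilde\sigma_t^2$. Take $D_t=K\log U_t$, and then $\delta_0$ small.

Finally, $\sigma_t^2(\theta)-\tilde\sigma_t^2(\theta)$ is bounded by $K\rho^tU_1$ on $\Theta$, and so are its first two derivatives on $V$. This gives (6.2).

(b) Let $l_t$ be the $t$th term of $L_n$, and let $l_t^*$ be its starred version computed with the infinite past. The density $f$ is bounded and jointly continuous in $(x,\psi)$. So $\max(l_t,-M)$ is a bounded continuous function of $(X_t,\tilde\sigma_t(\theta),\mu,\psi)$. By (6.3) and the uniform ergodic theorem,
$$L_n\le Q_M+o_P(1)\quad\text{uniformly},\qquad Q_M=E\max(l_t^*,-M).$$
The continuous functions $Q_M$ decrease to $Q=El_t^*$.

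Let $Q_0$ be the value of $Q$ on the set $\{\vartheta=\vartheta_0,\ \alpha=2\}$. By the information inequality $Q\le Q_0$, with equality only if $\alpha=2$, $\mu=0$ and $\sigma_t^*(\theta)=\sigma_t^*(\theta_0)$ a.s. The last condition forces $\theta=\theta_0$ (Francq and Zakoïan, 2004, proof of Theorem 2.1). On any compact set disjoint from $\{\vartheta=\vartheta_0,\ \alpha=2\}$, we thus have $\sup Q_M<Q_0$ for some $M$. Since $G_n(\vartheta_0)\to Q_0$ by the coupling and uniform integrability, (b) follows. ∎

### 6.3 Expansion of the criterion near $\alpha=2$

To treat A4 and B1 together, we assume in this subsection A1–A3 and that integers $N=N_n$, variables $\xi_t$ and a random set $\mathcal E\subset\{1,\dots,n\}$ satisfy two conditions.

**C1** $N\to\infty$ and $N\le\lceil\log n\rceil$. The pairs $(\eta_t,\xi_t)$ are iid, $E\xi_t=0$, $E\xi_t^2=1$ and $\xi_t\xrightarrow{\mathcal L}\mathcal N(0,1)$. Moreover,
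$$\Lambda_n(y):=\log Ee^{y\xi_t}-y^2/2\le K\qquad\text{for }|y|\le5\sqrt N .$$

**C2** $\mathcal E$ contains the dates $t\le\log^2n$ and those with $\eta_t\ne\xi_t$. Moreover, $\sum_{t\in\mathcal E}(\langle\eta_t\rangle+\langle\xi_t\rangle)=n^{o_P(1)}$ and $\max_{t\le\log^2n}|\eta_t|=O_P(\log\log n)$.

Under A4 we shall simply take $\xi_t=\eta_t$ and $\mathcal E=\{t\le\log^2n\}$. For $x>y\ge1$ we have $\langle x\rangle^3\le Ky^3e^{y(x-y)}$, so C1 implies
$$E\langle\xi_t\rangle^3\mathbf 1_{|\xi_t|>y}\le Ky^3e^{-y^2/2}\qquad(1\le y\le5\sqrt N).\tag{6.4}$$

**Lemma 6.2.** *We have $\sqrt n(\vartheta^G-\vartheta_0)\xrightarrow{\mathcal L}\mathcal N(0,J^{-1})$. The Hessian of $G_n$ tends to $-J$ in probability, uniformly on any sequence of balls shrinking to $\vartheta_0$.*

*Proof.* Let $d_t=\partial\log\sigma_t(\theta_0)/\partial\theta$. Up to an error $O_P(n^{-1/2})$ due to the initial values,
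$$\sqrt n\,\frac{\partial G_n}{\partial\vartheta}(\vartheta_0)=\frac1{\sqrt n}\sum_{t=1}^n\big((\eta_t^2-1)d_t',\ \eta_t\big)' .$$
Since $\max_tD_t=O_P(\log n)$, C2 lets us replace $\eta_t$ by $\xi_t$ at a cost $n^{-1/2}n^{o_P(1)}$. The summands are then martingale differences with bounded fourth moments. Their average conditional variance tends to $J$, by C1, (6.3), uniform integrability and the ergodic theorem for the starred model. The martingale central limit theorem applies.

The same coupling shows that the Hessian at $\vartheta_0$ tends to $-J$. On $V$, the third derivatives of $G_n$ are bounded by $O_P(1)\,n^{-1}\sum\langle\eta_t\rangle^2D_t^3e^{2\delta_0D_t}=O_P(1)$. A Taylor expansion and Lemma 6.1(b) finish the proof. ∎

Write $L_n=G_n+R_n$, where
$$R_n(\vartheta,\psi)=\frac1n\sum_{t=1}^n\log\frac{f(x_t(\vartheta),\psi)}{\phi(x_t(\vartheta))}.$$
For every admissible $\psi$, the definition of the estimator gives
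$$R_n(\hat\vartheta,\hat\psi)-R_n(\vartheta^G,\psi)\ \ge\ G_n(\vartheta^G)-G_n(\hat\vartheta)\ \ge\ c\|\hat\vartheta-\vartheta^G\|^2,\tag{6.5}$$
the second inequality holding whp. Taking $\alpha=2$ shows that $R_n(\hat\vartheta,\hat\psi)\ge0$.

We study $R_n$ separately at each scale $\Delta\approx e^{-j}$. Let $B_j$ be the ball with center $\vartheta_0$ and radius $e^{-j/50}$. By Lemma 6.1(b), we can choose integers $j_0\le N/2$ tending to infinity so slowly that whp $\hat\vartheta\in B_{j_0}$ and $\hat\Delta:=2-\hat\alpha\le e^{-j_0}$. From now on $j_0\le j\le N$. Put
$$\hat\jmath=\min\big(N,\lfloor\log(1/\hat\Delta)\rfloor\big),\qquad y_j=\sqrt{2j},\qquad M_t=\langle\xi_t\rangle^3+\sup_{\vartheta\in B_{j_0}}\langle x_t(\vartheta)\rangle^3,$$
with $\hat\jmath=N$ if $\hat\Delta=0$. Define two sets of dates in $\{1,\dots,n\}$:
$$I_j=\{t\notin\mathcal E:\ |\xi_t|\le4\sqrt j,\ D_t\le j^2\},\qquad I_j'=\{t\in I_j:\ |\xi_t|\le y_j+j^{1/4}\}.$$

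**Lemma 6.3.** *We have $\sum_{t\in\mathcal E}M_t=n^{o_P(1)}$. Whp, simultaneously for all $j$,*
$$|x_t(\vartheta)-\xi_t|\le e^{-j/60}\quad(t\in I_j,\ \vartheta\in B_j),\qquad \frac1n\sum_{t\in I_j}e^{\xi_t^2/2}\le j^2,\tag{6.6}$$
$$\frac1n\sum_{t\notin I_j\cup\mathcal E}M_t\le e^{-7j},\qquad \frac1n\sum_{t\notin I'_j\cup\mathcal E}M_t\le e^{-j-2\sqrt j}.\tag{6.7}$$
*Moreover $\|\hat\vartheta-\vartheta_0\|=O_P(e^{-\hat\jmath/40})$, so that $\hat\vartheta\in B_{\hat\jmath}$ whp.*

*Proof.* The first claim follows from (6.2), C2 and $\max_tD_t=O_P(\log n)$, because the radius of $B_{j_0}$ tends to 0. The first part of (6.6) also follows from (6.2). For the second part, use
$$e^{x^2/2}\mathbf 1_{|x|\le4\sqrt j}\le K\int_{|y|\le5\sqrt j}e^{xy-y^2/2}dy .$$
By C1 the average has mean at most $K\sqrt j$. Markov's inequality and $\sum_{j\ge j_0}j^{-3/2}\to0$ give the bound.

For $t\notin\mathcal E$ we have $M_t\le K\langle\xi_t\rangle^3e^{3\delta_0D_t}$, and $\xi_t$ is independent of $D_t$. By (6.4), the averages in (6.7) are dominated by variables with means at most $Kj^{3/2}e^{-8j}$ and $Kj^{3/2}e^{-j-j^{3/4}}$. Markov's inequality and a union bound give (6.7). In the same way, whp for all $j$,
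$$\frac1n\sum_{t=1}^n\langle\xi_t\rangle^3\mathbf 1_{|\xi_t|>\sqrt j/3}\le e^{-j/20}.$$

Now let $\delta=\|\hat\vartheta-\vartheta_0\|$ and $j=\hat\jmath$. We bound the terms of $R_n(\hat\vartheta,\hat\psi)$ using Proposition 2.1.

- If $t\notin\mathcal E$ and $\delta D_t\le1/2$, then $|x_t|\le2|\xi_t|+1$. Distinguishing $x_t^2\le j$ from $x_t^2>j$, the term is at most $Ke^{-j/2}+K\langle\xi_t\rangle^3\mathbf 1_{|\xi_t|>\sqrt j/3}$.
- The dates $t\notin\mathcal E$ with $\delta D_t>1/2$ contribute at most $K\delta^3n^{-1}\sum_{t\notin\mathcal E}D_t^3M_t=O_P(\delta^3)$.
- The set $\mathcal E$ contributes at most $n^{-1}n^{o_P(1)}$.

By (6.5) with $\alpha=2$ and Lemma 6.2, we get $\delta^2\le O_P(e^{-j/20})+o_P(\delta^2)$. ∎

Put $m_Y(x)=us_Y(x)+vs_Y(-x)$, let $m_\infty$ be the same expression with $s$, and define
$$T_n(j,\beta)=\sum_\pm\frac{1\pm\beta}2\int_0^1\frac{e^{\Lambda_n(\pm y_jw)}-1}{w^3}\,dw-\frac12 .$$
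The next two lemmas use moments of order between 1 and 2, a standard device for sums of random exponentials (see Ben Arous et al., 2005).

**Lemma 6.4.** *Uniformly in $j$, in $\psi$ and in $|Y-y_j|\le2j^{1/4}$,*
$$\frac1n\sum_{t=1}^nm_Y(\xi_t)=\frac\Delta{2j}\{T_n(j,\beta)+o_P(1)\}.$$

*Proof.* It suffices to treat $s_Y(\xi_t)$, as the argument for $s_Y(-\xi_t)$ is identical. Since $E\xi_t=0$ and $E\xi_t^2=1$, (2.1) gives
$$Es_Y(\xi_t)=\int_0^Y\big(e^{\Lambda_n(y)}-1\big)\frac{dy}{y^3}-\frac1{2Y^2}.$$
At $Y=y_j$ this is the required main term. Moving $Y$ in the stated range changes it by $O(j^{-5/4})$.

For the fluctuations, let $W(y)=n^{-1}\sum_te^{y\xi_t-y^2/2}$. Then
$$\frac1n\sum_ts_Y(\xi_t)=\frac1n\sum_ts_1(\xi_t)+\int_1^YW(y)\frac{dy}{y^3}.$$
The first average is within $O_P(n^{-1/2})$ of its mean. For independent centered variables and $1\le\chi\le2$, we have $E|\sum S_i|^\chi\le2\sum E|S_i|^\chi$ (von Bahr and Esseen, 1965). With C1, this gives, for $1\le y\le2\sqrt N$,
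$$E|W(y)-EW(y)|\le Kn^{1/\chi-1}e^{(\chi-1)y^2/2}.$$
Take $\chi=2$ for $y\le y_*/2$, $\chi=y_*/y$ for $y_*/2<y\le y_*$, and $\chi=1$ beyond. The bound becomes $Kn^{-1/4}$, $Ke^{-(y_*-y)^2/2}$ and $K$ respectively. Since $y_N+2N^{1/4}\le y_*+K(\log n)^{1/4}$,
$$E\int_1^{y_N+2N^{1/4}}|W(y)-EW(y)|\frac{dy}{y^3}\le K(\log n)^{-5/4}=o(1/N).\qquad∎$$

For a fixed $\varepsilon_0\in(0,1)$, let $\Omega_n$ be the event that $\eta_t^2\le2(1-\varepsilon_0)\log n$ for all $t\in\mathcal E$ with $t>\log^2n$.

**Lemma 6.5.** *(a) On $\Omega_n$, outside an event of vanishing probability, and uniformly in $j$, $\vartheta\in B_j$, $\Delta\le e^{-j}$ and $\beta$,*
$$R_n(\vartheta,\psi)\le\frac\Delta{2j}\{T_n(j,\beta)+o_P(1)\}+e^{-j-\sqrt j}\,\mathbf 1_{j<\log n}.$$

*(b) Let $j=j_n$ be deterministic with $\limsup j/\log n<1$, let $\Delta=e^{-j}$, and fix $\beta$. Then, uniformly in $\vartheta\in B_j$,*
$$R_n(\vartheta,\psi)\ge\frac\Delta{2j}\{T_n(j,\beta)+o_P(1)\}.$$

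*Proof.* For $t\in I_j$, Proposition 2.1(i)–(ii) and (6.6) give
$$\frac{f(x_t,\psi)}{\phi(x_t)}=1+m_\infty(\xi_t)+O\big(\Delta e^{-j/60}e^{\xi_t^2/2}\big).\tag{6.8}$$

(a) Take $Y=y_j+2j^{1/4}$. For $|x|\le y_j+j^{1/4}$ we have $s(x)-s_Y(x)\le Ke^{-\sqrt j/2}e^{x^2/2}$. Since $\log(1+z)\le z$, the term of index $t\in I_j'$ is at most
$$m_Y(\xi_t)+K\Delta e^{-\sqrt j/2}e^{\xi_t^2/2}.$$
By (6.6), the error terms contribute $o(\Delta/j)$ to the average. Since $m_Y(\xi_t)\ge-K\Delta M_t$, extending the sum of the $m_Y(\xi_t)$ to all dates costs $o_P(\Delta/j)$. Lemma 6.4 then gives the main term.

By (6.7) and Proposition 2.1(iv), the dates outside $I_j'\cup\mathcal E$ contribute at most $Ke^{-j-2\sqrt j}$. If $j\ge\log n$ there are no such dates, because $M_t\ge1$.

It remains to treat $\mathcal E$. If $j\le\frac12\log n$, it contributes at most $n^{-1}n^{o_P(1)}\le e^{-j-2\sqrt j}$. If $j>\frac12\log n$, then (6.2) and C2 give $x_t^2\le(2-\varepsilon_0)\log n$ for all $t\in\mathcal E$, on $\Omega_n$. Since $\log(f/\phi)\le K\Delta e^{x^2/2}$, the contribution is at most $\Delta n^{-\varepsilon_0/2}n^{o_P(1)}=o_P(\Delta/j)$.

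(b) By Lemma 6.3, $n^{-1}\sum_{t\notin I_j}M_t=o_P(\Delta/j)$. So the dates outside $I_j$ are negligible in $R_n$, and their proportion is $o_P(\Delta/j)$.

Take $Y=y_j-2j^{1/4}$ and $\chi=y_j/Y\in[1,2]$. For $t\in I_j$, Proposition 2.1(ii)–(iii) gives $f(x_t,\psi)/\phi(x_t)\ge1/2$ and $m_\infty(\xi_t)\ge m_Y(\xi_t)\ge-1/2$. We use (6.8) and the inequality $\log(1+z)\ge z-|z|^\chi$, valid for $z\ge-1/2$:
$$\log\frac{f(x_t,\psi)}{\phi(x_t)}\ge m_Y(\xi_t)-|m_Y(\xi_t)|^\chi-K\Delta e^{-j/60}e^{\xi_t^2/2}.$$
By Minkowski's inequality and C1, the $L^\chi$ norm of $s_Y(\pm\xi_t)$ is at most $Ke^{(\chi-1)Y^2/2}$. Hence
$$E|m_Y(\xi_t)|^\chi\le K\Delta\exp\{(\chi-1)(\chi Y^2-y_j^2)/2\}\le K\Delta e^{-2\sqrt j}.$$
Both error terms therefore contribute $o_P(\Delta/j)$. Since $|z|\le1+|z|^\chi$, extending the sum of the $m_Y(\xi_t)$ to all dates also costs $o_P(\Delta/j)$. Lemma 6.4 concludes. ∎

We apply part (a) at the estimator, with $j=\hat\jmath$. Its remainder is $o(\hat\Delta/\hat\jmath)$ if $\hat\jmath<N$, since then $\hat\Delta>e^{-\hat\jmath-1}$. It vanishes if $\hat\jmath=N\ge\log n$. As $R_n(\hat\vartheta,\hat\psi)\ge0$, we obtain
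$$T_n(\hat\jmath,\hat\beta)\ge-o_P(1)\quad\text{on }\ \Omega_n\cap\{\hat\Delta>0\}\cap\{\hat\jmath<N\text{ or }N\ge\log n\}.\tag{6.9}$$

### 6.4 Proof of Theorem 3.1

Take $\xi_t=\eta_t$ and $\mathcal E=\{t\le\log^2n\}$, so that $\Omega_n$ is the whole space. By A4, for $|y|\le c\sqrt k$,
$$\Lambda_n(y)=\frac{\kappa_r}{r!}\,y^rk^{1-r/2}\big\{1+O(|y|/\sqrt k)\big\}.\tag{6.10}$$
In particular $Ee^{|\eta_t|}\le K$ for large $n$, which gives C2.

Suppose first that $r$ is even, $\kappa_r<0$ and $k/\log n\to\infty$. Take $N=\lceil\log n\rceil$. Then $\Lambda_n\le0$ on $|y|\le5\sqrt N$. So C1 holds and $T_n\le-1/2$. By (6.9), $\hat\Delta=0$ whp.

In the other cases we may assume $\kappa_r>0$. Indeed, changing the sign of the shocks only changes the signs of $X_t$, $\mu$ and $\beta$. Take $N=\lceil\min(\log n,2\ell)\rceil$. Since $\ell=o(k)$, (3.2) and (6.10) give C1. They also give, uniformly in $j\le N$ and $w\in(0,1]$,
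$$\Lambda_n(\pm y_jw)=(\pm1)^r\lambda^*(j/\ell)^{r/2}w^r\{1+o(1)\}.$$
Therefore, uniformly in $j$ and $\beta$,
$$T_n(j,\beta)=H\big(\lambda^*(j/\ell)^{r/2},\beta\big)+o(1).\tag{6.11}$$
Note that $H(\lambda,\beta)\le H(\lambda,\bar\beta)$ for $\lambda\ge0$ and $|\beta|\le\bar\beta$.

Fix a small $\varepsilon>0$. If $\hat\jmath\le(1-\varepsilon)\ell$, then $T_n(\hat\jmath,\hat\beta)$ is bounded above by a negative constant. In that case either $\hat\jmath<N$, or $N<2\ell$ and hence $N\ge\log n$. By (6.9), whp
$$\hat\Delta=0\quad\text{or}\quad\hat\jmath>(1-\varepsilon)\ell .\tag{6.12}$$

(i) For small $\varepsilon$ and large $n$ we have $\hat\jmath\le\lceil\log n\rceil\le(1-\varepsilon)\ell$. Thus $\hat\Delta=0$ whp.

(ii) Take $\varepsilon$ so small that $(1+3\varepsilon)\ell\le\min(\log n,2\ell)$ for large $n$. Let $j_1=\lceil(1+\varepsilon)\ell\rceil$ and $\psi_1=(2-e^{-j_1},\bar\beta)$. By (6.5), Lemma 6.5(b) and (6.11), whp
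$$R_n(\hat\vartheta,\hat\psi)\ge R_n(\vartheta^G,\psi_1)\ge c\,e^{-j_1}/j_1 .$$
Since $T_n$ is bounded, Lemma 6.5(a) gives $R_n(\hat\vartheta,\hat\psi)\le e^{-\hat\jmath}$ whp. Hence $\hat\jmath\le(1+2\varepsilon)\ell<N$, and so $e^{-\hat\jmath-1}<\hat\Delta\le e^{-\hat\jmath}$. Together with (6.12), this shows that $\hat\jmath/\ell\to1$ in probability and proves the statements on $\hat\alpha$.

Finally, (6.9) and (6.11) now give $H(\lambda^*,\hat\beta)\ge-o_P(1)$. For odd $r$, the function $H(\lambda^*,\cdot)$ is affine, strictly increasing, and zero at $\bar\beta$. Thus $\hat\beta\to\bar\beta$. ∎

### 6.5 Proof of Theorem 3.2

We keep the choices of Section 6.4 and write $j=\hat\jmath$ and $\Delta=\hat\Delta$. By Proposition 2.1(i)–(iii),
$$\Big|\frac{\partial}{\partial x}\log\frac{f(x,\hat\psi)}{\phi(x)}\Big|\le K\Delta e^{x^2/2}\qquad\text{for }|x|\le5\sqrt j .\tag{6.13}$$
Let $\bar R_n(\vartheta)$ be the part of $R_n(\vartheta,\hat\psi)$ coming from $t\in I_j$. Since $\|\partial x_t/\partial\vartheta\|\le K\langle x_t\rangle D_t$, (6.6) gives whp
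$$\sup_{B_j}\|\partial\bar R_n/\partial\vartheta\|\le K\Delta j^5 .\tag{6.14}$$

(i) Here $N=\lceil\log n\rceil$ for large $n$. By (6.12), whp $j\ge\frac12\log n$ and $\Delta\le n^{-1/2-\varepsilon}$ for some $\varepsilon>0$. By (6.7), every date then belongs to $I_j\cup\mathcal E$. On $\mathcal E$ the residuals $x_t(\hat\vartheta)$ are uniformly $O_P(\log\log n)$, so (6.13) applies there too. Thus
$$\frac{\partial R_n}{\partial\vartheta}(\hat\vartheta,\hat\psi)=O\big(\Delta\,n^{o_P(1)}\big)=o_P(n^{-1/2}).$$
The first order condition gives $\partial G_n(\hat\vartheta)/\partial\vartheta=o_P(n^{-1/2})$. By Lemma 6.2, $\hat\vartheta-\vartheta^G=o_P(n^{-1/2})$, which proves (i).

(ii) By the proof of Theorem 3.1(ii), $j/\ell\to1$, and whp $\Delta>e^{-j-1}\ge n^{-1/2+\varepsilon}$ for some $\varepsilon>0$. Lemma 6.3 and Proposition 2.1(iv) then give
$$\sup_{B_j}|R_n(\cdot,\hat\psi)-\bar R_n|=o_P(\Delta^2).\tag{6.15}$$
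By (6.5) with $\psi=\hat\psi$ and (6.14), whp
$$c\|\hat\vartheta-\vartheta^G\|^2\le K\Delta j^5\|\hat\vartheta-\vartheta^G\|+\Delta^2 .$$
Hence $\|\hat\vartheta-\vartheta_0\|\le K\Delta j^5$ whp.

For the lower bound we perturb the scale. For $0\le z\le\Delta$, let
$$\vartheta(z)=(e^{-2z}\hat\omega,\ e^{-2z}\hat a,\ \hat b,\ e^z\hat\mu).$$
Whp this curve lies in $B_j$, and $x_t(\vartheta(z))=e^zx_t(\hat\vartheta)$. The derivative of $\bar R_n(\vartheta(z))$ is therefore $n^{-1}$ times the sum over $I_j$ of $x\,\partial_x\log(f/\phi)$, evaluated at $x=x_t(\vartheta(z))$.

Let $g$ be continuous with compact support and $0\le g(x)\le\max(xs'(x),0)$. For small $\Delta$ we have $f/\phi\le2$ on the supports of $g(\pm\,\cdot)$, and $f/\phi\ge1/2$ for $|x|\le5\sqrt j$. By Proposition 2.1, each summand is at least
$$\tfrac12\{ug(x)+vg(-x)\}-K\Delta\langle x\rangle^3-K\Delta^2j\,e^{x^2/2},$$
with $K$ independent of $g$. By (6.6), (6.7), C1 and the law of large numbers, the derivative is at least $\Delta\{\frac12\int g\phi-K+o_P(1)\}$, uniformly in $z$. Since $xs'(x)\phi(x)\sim1/x$, the integral $\int g\phi$ can be made arbitrarily large. Thus, in probability,
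$$\Delta^{-2}\{\bar R_n(\vartheta(\Delta))-\bar R_n(\hat\vartheta)\}\to+\infty .\tag{6.16}$$

Let $\Sigma=n^{-1}\sum_tx_t(\hat\vartheta)^2$. The gradient in $\theta$ of $n^{-1}\sum_tx_t(\vartheta)^2$ is $O_P(1)$ on $V$. Expanding the square at $(\theta_0,\hat\mu)$ therefore gives
$$\Sigma-1=O_P\big(n^{-1/2}+\hat\mu^2+\|\hat\theta-\theta_0\|\big).$$
On the other hand,
$$G_n(\vartheta(\Delta))-G_n(\hat\vartheta)=\Delta-\tfrac12(e^{2\Delta}-1)\Sigma=-\Delta(\Sigma-1)+O_P(\Delta^2).$$
Since $\hat\vartheta$ maximizes $L_n(\cdot,\hat\psi)$, (6.15) and (6.16) force $(\Sigma-1)/\Delta\to+\infty$. As $n^{-1/2}+\hat\mu^2=o_P(\Delta)$, we conclude that whp
$$\Delta\le\|\hat\theta-\theta_0\|\le K\Delta j^5 .$$
Theorem 3.1(ii) now gives the result. ∎

### 6.6 Proof of Theorem 4.1

*Upper bound.* If $\hat\alpha=2$, the right derivative of $R_n(\hat\vartheta,(2-\Delta,0))$ at $\Delta=0$ is nonpositive. That is,
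$$\sum_{t=1}^n\{s(x_t(\hat\vartheta))+s(-x_t(\hat\vartheta))\}\le0 .$$
Let $\bar x=\max_t|x_t(\hat\vartheta)|$. By Proposition 2.1(ii), this inequality implies $e^{\bar x^2/2}\le Kn\langle\bar x\rangle^6$. Hence
$$\hat\alpha=2\quad\Longrightarrow\quad\bar x\le(1+o(1))\,y_* .\tag{6.17}$$

Fix $\varepsilon>0$ and put $z=(1+2\varepsilon)y_*\sqrt k$. Consider the $k$ events on which one given shock of date $t$ exceeds $z$ in modulus, while the sum of the others is at most $\varepsilon y_*\sqrt k$ in modulus. The inequalities of Bonferroni and Chebyshev give
$$\mathbb P[|\eta_t|>(1+\varepsilon)y_*]\ge(1-o(1))\,k\bar F(z).$$
Let $t^*$ be the first date after $\log^2n$ with $|\eta_t|>(1+\varepsilon)y_*$. By regular variation,
$$\limsup\mathbb P[t^*>n]\le\exp\{-\Pi(1+2\varepsilon)^{-\zeta}\}.$$

Given $t^*=t$, the earlier $|\eta_{t'}|$ are independent, and each is stochastically no larger than without the conditioning. Since $D_t$ is nondecreasing in them, $D_{t^*}=O_P(1)$. On $\{t^*\le n\}$, (6.2) and the consistency of $\hat\vartheta$ then give $x_{t^*}(\hat\vartheta)=\eta_{t^*}(1+o_P(1))$. By (6.17), $\mathbb P[\hat\alpha=2,\ t^*\le n]\to0$. Letting $\varepsilon\to0$ gives $\limsup\mathbb P[\hat\alpha=2]\le e^{-\Pi}$.

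*Lower bound.* We may assume $\Pi<\infty$, which forces $k\ge n^c$ for large $n$. Call a shock *large* if its modulus exceeds $\tau=\sqrt k/\log^2n$. Potter's bounds and Karamata's theorem (Bingham et al., 1987, Section 1.5) give
$$nk\bar F(\tau)\le(\log n)^K,\qquad E\big[\nu^2\,\big|\,|\nu|>\tau\big]\le K\tau^2 .$$
Replace each large shock by its conditional mean plus or minus its conditional standard deviation, both given $|\nu|>\tau$, with an independent fair sign. The modified shocks are iid, have mean 0 and variance 1, and are bounded by $K\tau$.

Let $\xi_t$ be their normalized sum and take $N=\lceil\log n\rceil$. A third order Taylor expansion gives
$$|\Lambda_n(y)|\le K|y|^3\tau/\sqrt k=K|y|^3/\log^2n\qquad(|y|\le5\sqrt N).$$
So C1 holds, and $T_n\to-1/2$ uniformly.

Let $\mathcal E$ consist of the dates $t\le\log^2n$ and the dates with a large shock. Whp there are at most $(\log n)^K$ large shocks, no two share a date, and none has $t\le\log^2n$. For a given shock, the normalized sum of the other modified shocks of its date is independent of it and has a bounded exponential moment. By a union bound, whp this sum is at most $(\log n)^{1/4}$ in modulus for every large shock. The largest shock is $O_P(y_*\sqrt k)$, and $\max_t|\xi_t|=O_P(\log n)$. Hence C2 holds.

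With probability tending to $\exp\{-\Pi(1-\varepsilon_0)^{-\zeta}\}$, no shock exceeds $(1-\varepsilon_0)y_*\sqrt k$ in modulus. Outside an event of vanishing probability, this implies $\Omega_n$, and then $\hat\Delta=0$ by (6.9). Letting $\varepsilon_0\to0$ gives $\liminf\mathbb P[\hat\alpha=2]\ge e^{-\Pi}$.

If $\Pi=0$, then whp $\hat\alpha=2$, and so $\hat\vartheta=\vartheta^G$ by (6.5). Lemma 6.2 gives the asymptotic normality. ∎
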